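# PATCH: Optimal Explanation Density for Deep Graph Networks via Coalitions of Size n/log² n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Explainers for deep graph networks (DGNs) mask input features at random and look for a few features that can secure the prediction (a factual explanation) or overturn it (a counterfactual explanation). How few can be guaranteed when nothing is assumed about the model? For $n$ features this is the problem of influential coalitions. Its answer has been known only to lie between $n/\log^2 n$ (Ajtai and Linial, 1993) and $n/\log n$ (Kahn, Kalai and Linial, 1988). We close this gap: **every Boolean function of $n$ independent fair bits has $O_\varepsilon(n/\log^2 n)$ variables that can force one of its two values with probability $1-\varepsilon$.** The Ajtai–Linial functions are therefore optimal up to a constant factor. Our construction, named PATCH, also gives a dimension-free theorem. A balanced function of total influence $K$ has a set of $2^{O(\sqrt K)}$ variables with constant influence, although an approximate Markov blanket may need $2^{\Omega(K)}$ variables. This bound is tight as well.

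## 1 INTRODUCTION

Deep graph networks make predictions from the features of many nodes, often of different types, and their users want to know which of those features matter. Perturbation-based explainers treat the network as a black box. HENCE-X [15] attaches a binary mask variable to every feature and searches for a Markov blanket of the prediction. It then reports the realizations of the blanket that best support and best undermine the prediction.

For example, consider a fraud detector that flags an account whenever one of its devices shows all of its $w$ suspicious attributes. Suppose the account has $2^w$ such devices, and each of the $n=w2^w$ attributes is masked with probability $1/2$. The Markov blanket contains all $n$ attributes. Yet keeping the $w\approx\log_2 n$ attributes of one device secures the prediction, while overturning it reliably takes $\Theta(n/\log n)$ attributes.

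An explanation is useful only if it is small, and HENCE-X is accordingly evaluated by the density of its output. Its guarantee, however, concerns completeness, and it assumes a perfect map and a connectivity property. This leaves open the density that can be guaranteed for every model.

The question is a form of the coalition problem of Ben-Or and Linial [3]. Kahn, Kalai and Linial [13] showed that density $O(1/\log n)$ suffices. Ajtai and Linial [1] found functions that need density $\Omega(1/\log^2 n)$. To our knowledge, neither order has been improved since. Lowering the upper bound is difficult for three reasons:

- Adding one feature at a time cannot work. In the example, every feature has influence only $\Theta(\log n/n)$.
- The argument must decide between a factual and a counterfactual explanation, since one of the two may need $\Omega(n/\log n)$ features.
- Useful groups of features reveal themselves only on rare events. Such an event may be a mixture of many patterns, none of which is visible in the marginals.

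In this paper we propose PATCH, a construction that overcomes these difficulties. A *patch* fixes a small set of features and places only a mild condition on the others. We decompose rare events into patches, and we show that planting and erasing patches carries the masks from one prediction to the other. Reading this process forwards and backwards in time gives the two kinds of explanation. The result is the optimal density $\Theta(1/\log^2 n)$ (Theorem 3.5 and Section 4). No perfect map, connectivity property or architecture is assumed.

## 2 BACKGROUND AND DEFINITIONS

We first describe the masking model, then define influence and state the problem. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Explaining a Deep Graph Network by Masks

Fix a DGN, a target node $t$ and its computational graph $G_t$. Number the maskable features $1,\dots,n$, regardless of node type. A mask is a point $x\in\Omega=\{-1,1\}^n$, where $x_i=1$ means that feature $i$ is kept. We write $x^i$ for $x$ with coordinate $i$ flipped.

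**Definition 2.1 (Model behavior).** The prediction variable is the function $\Phi:\Omega\to\{0,1\}$ that equals $1$ when the masked input receives the original label. Masks are drawn from a product measure $\mu$.

We allow $\Phi$ to be any Boolean function, so it may also indicate that a score exceeds a threshold. The measure $\mu$ is uniform unless stated otherwise.

### 2.2 Cores and Influence

**Definition 2.2 (Core and loss).** For $Z\subseteq\Omega$ and $S\subseteq[n]$, the *core* $Z[S]$ consists of the points $x$ such that every point agreeing with $x$ outside $S$ lies in $Z$. Put
$$\mathrm{loss}_S(Z)=\mu(Z\setminus Z[S]),\qquad I(Z)=\sum_i \mathrm{loss}_{\{i\}}(Z).$$

Note that $Z[S][S']=Z[S\cup S']$. The *influence* of $S$ is
$$\mathrm{Inf}_S(\Phi)=\mathrm{loss}_S(\Phi^{-1}(0))+\mathrm{loss}_S(\Phi^{-1}(1)).$$
It is the probability that the masks outside $S$ leave $\Phi$ undetermined. The *total influence* is $\sum_i\mathrm{Inf}_{\{i\}}(\Phi)=2I(\Phi^{-1}(1))$.

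### 2.3 Towards Optimal Density

**Definition 2.3 (Explanation density problem).** A set $\mathcal E\subseteq[n]$ is *$\varepsilon$-factual* if, with probability at least $1-\varepsilon$ over the masks outside $\mathcal E$, some realization of $\mathcal E$ gives $\Phi=1$. It is *$\varepsilon$-counterfactual* if the same holds for $\Phi=0$. The problem is to determine the least size that guarantees one of the two for every $\Phi$.

Thus $\mathcal E$ is $\varepsilon$-factual exactly when $\mu(\Phi^{-1}(0)[\mathcal E])\le\varepsilon$. For monotone $\Phi$, the realization simply keeps all of $\mathcal E$ or removes all of it. In general it may depend on the other masks. This freedom is necessary, because without it parity would require all $n$ features.

## 3 THE PROPOSED CONSTRUCTION

PATCH has three components: patch decomposition, transport by patches, and a process that plants and erases them. We present them in turn and then derive the explanations. A scale $L\ge2$ is fixed throughout. None of the bounds in Sections 3.1–3.3 depends on $n$. All proofs are in Section 7.

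### 3.1 Patch Decomposition

**Definition 3.1 (Patch).** A patch is a triple $o=(F,a,\sigma)$. The *frozen set* $F\subseteq[n]$ has size at most $e^{14L}$, and $a\in\{-1,1\}^F$. The *context* $\sigma:\Omega\to[0,e^L]$ does not depend on the coordinates in $F$. We write
$$o(x)=2^{|F|}\,\mathbf 1[x_F=a]\,\sigma(x),$$
and $x^o$ for $x$ with $x_F$ replaced by $a$.

In the example, a patch freezes the attributes of one device. Although $o$ may be concentrated on a very rare event, its context is bounded by $e^L$.

For $v:\Omega\to[0,\infty)$ and $q\in\{3/2,2\}$, define the boundary
$$B_q(v)=\sum_k\mathbb E\left[v(x)\left|\frac{v(x)-v(x^k)}{v(x)+v(x^k)}\right|^q\right],$$
with $0/0=0$. It is homogeneous of degree one in $v$.

**Theorem 3.1.** *Let $v:\Omega\to[0,\infty)$ and $i\in[n]$. There are finitely many patches, all freezing $i$, and weights $c_o\ge0$ with $\sum_o c_o\le\mathbb Ev$, such that $v=\sum_o c_o\,o+v^{\rm bad}$, where $v^{\rm bad}\ge0$ and*
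$$\mathbb Ev^{\rm bad}\le \frac{C}{L^2}\left(B_2(v)+e^{-L}B_{3/2}(v)\right).$$

The factor $L^2$ is the source of the second logarithm. The decomposition is built in three steps.

**Step 1. States.** A *state* $(F,h,\pi)$ consists of a set $F$, an integer $h\ge0$, and a law $\pi$ of $X\in\Omega$ under which $X_F$ is constant. Let $V=[n]\setminus F$. For $j\in V$ and $R\subseteq V$ put
$$\beta_j^R=\mathbb E_\pi[X_j\mid X_{R\setminus j}],\qquad \beta_j=\beta_j^V,\qquad B_q=\sum_{j\in V}\mathbb E_\pi|\beta_j|^q.$$
When $F$ is empty and $\pi$ has density $v$, this agrees with $B_q(v)$. Let $D$ be the relative entropy of $X_V$ from the uniform law. Then $0\le D\le B_2$ (Section 7.1).

**Step 2. Potential.** Assign to each state the value
$$\Psi=2B_2-D+e^{-13L}|F|+\tfrac12Lh+e^{-L}6^{-h}B_{3/2}.\tag{1}$$

**Step 3. Minimization.** Write the law proportional to $v$ as a finite mixture of states with the least average potential. Every state that is used is then *stable*: it is not a finite mixture of states with smaller average potential.

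Two moves test stability. A coordinate that is often predictable can be frozen. If a coordinate is rarely predictable, we can condition on that rare event, which gains about $L$ in relative entropy. Stability then forces the event to depend sharply on the other coordinates, so that predictability decays at rate $L$ as coordinates are hidden. The last two terms of (1) prevent repeated conditioning from creating many tiny biases.

**Lemma 3.2.** *A stable state with $\Psi\le L^2/4$ satisfies $|F|+1\le e^{14L}$ and $D\le 865\,\Psi/L$.*

### 3.2 Transport by Patches

We apply Theorem 3.1 to a flow along the edges of the cube that spreads $\mathbf 1_Z$ into a constant. The outcome is that a function which is barely changed by planting patches is nearly uncorrelated with $Z$.

**Lemma 3.3.** *Let $I(Z)\le K$, where $1\le K\le L^2$. There are finitely many patches and weights $c_o\ge0$ with $\sum_o c_o\le K$ and $\sum_o c_o\,o(x)\le4L^4$ for all $x$, such that every $\varphi:\Omega\to[0,1]$ satisfies*
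$$|\mathrm{Cov}(\varphi,\mathbf 1_Z)|\le\sum_o c_o\,\mathbb E\big[\sigma_o(x)\,|\varphi(x^o)-\varphi(x)|\big]+C(K/L^2)^{1/3}.$$

### 3.3 Planting and Erasing

Take the patches of Lemma 3.3 and let $\Gamma=e^{3L}$. From the current mask $x$, one step of the process does one of the following.

- **Plant** $o$, with probability $c_o\sigma_o(x)/\Gamma$: move to $x^o$.
- **Erase** $o$, with probability $c_o\,o(x)/\Gamma$: resample the frozen set of $o$ uniformly.
- **Stay**, with the remaining probability.

The planted patches can be selected from a short random list drawn independently of the starting point. The erased patches cannot. However, time reversal exchanges the two moves, so the erased patches have this property relative to the end point. A run from $Z$ to a disjoint set $O$ therefore exposes one of its two ends to a small set of features.

**Theorem 3.4.** *Let $Z,O\subseteq\Omega$ be disjoint, and let $I(Z)\le K$, where $1\le K\le L^2$. There is a set $S$ with $|S|\le e^{21L}$ and*
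$$\mathrm{loss}_S(Z)+\mathrm{loss}_S(O)\ge\mu(Z)\mu(O)-C(K/L^2)^{1/3}.$$
*In particular, if $\Phi$ has total influence at most $K$, where $K\ge1$, then for each $\delta\in(0,1)$ some set of at most $\exp(C\delta^{-3/2}\sqrt K)$ variables has influence at least $\mathrm{Var}(\Phi)-\delta$.*

### 3.4 Factual and Counterfactual Explanation

We choose $\mathcal E$ to maximize its influence minus a fixed price per feature. No further feature is worth its price, so the two remaining cores have small boundary. If both cores were large, Theorem 3.4 would supply a group of features worth more than its price.

**Theorem 3.5 (Main theorem).** *Let $n\ge2$, $0<\varepsilon<1$ and $0<p\le1/2$. Suppose the features are kept independently, each with a probability in $[p,1-p]$. Every $\Phi:\Omega\to\{0,1\}$ has an $\varepsilon$-factual or an $\varepsilon$-counterfactual set $\mathcal E$ with*
$$|\mathcal E|\le\frac{Cn}{p\,\varepsilon^6\log^2 n}.$$

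Joining the node that carries each selected feature to $t$ by a shortest path gives a multi-level explanation.

**Corollary 3.6.** *If every node of $G_t$ is within $H$ hops of $t$, the features of $\mathcal E$ lie on a connected subgraph that contains $t$ and has at most $1+H|\mathcal E|$ nodes.*

For a graph with $N$ nodes and at most $d$ mask variables per node, the topological density is thus $O_{\varepsilon,p}(Hd/\log^2N)$. Node-wise masking [18] is the case $d=1$.

## 4 TIGHTNESS EVALUATION

### 4.1 Matching Lower Bounds

We use the Ajtai–Linial construction [1] in Meka's form [16]. For infinitely many $n$, there is a monotone $\Phi$ with $\mathbb E\Phi\in[2/5,3/5]$ and
$$\mathrm{Inf}_S(\Phi)\le C|S|\log^2 n/n\quad\text{for all }S.$$

For $\varepsilon\le1/5$, an $\varepsilon$-factual or $\varepsilon$-counterfactual set has influence at least $1/5$. It therefore has size $\Omega(n/\log^2 n)$. The same function has total influence $O(\log^2 n)$, so the exponent $\sqrt K$ in Theorem 3.4 is also optimal.

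These functions are DGN predictions. On a star with a separate edge type for each leaf, one layer can pass the whole mask to the center, where a readout network evaluates $\Phi$.

| Worst-case size | Lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Forcing some value, $n$ variables | $\Omega(n/\log^2 n)$ [1] | $O(n/\log n)$ [13] | $O(n/\log^2 n)$ |
| Constant influence, total influence $K$ | $2^{\Omega(\sqrt K)}$ [1] | $2^{O(K)}$ [10] | $2^{O(\sqrt K)}$ |

Table 1: Bounds for nearly balanced functions, uniform masks and a fixed small error.

### 4.2 Scope of the Guarantee

The kind of explanation cannot be prescribed. In the example, $o(n/\log n)$ features touch only $o(2^w)$ devices. The other devices keep the account flagged with probability tending to $1-1/e$.

Theorem 3.5 is an existence result. We do not give an efficient search for $\mathcal E$, and we have not optimized the dependence on $\varepsilon$ and $p$.

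## 5 RELATED WORK

**Explaining Deep Graph Networks.** GNNExplainer [19] optimizes masks. PGM-Explainer [18] and HENCE-X [15] use Markov blankets under random perturbation. We take from HENCE-X the feature-wise masks, the two kinds of explanation and the density criterion. The complexity of computing minimum explanations is studied in [20].

**Influential Coalitions.** The problem originates in collective coin flipping [3]. In that language, Theorem 3.5 determines the optimal resilience of one-round protocols with one bit per player. Explicit resilient functions appear in [6, 16], and lower bounds for rare events in [4]. Filmus et al. [9] treat arbitrarily biased bits. Chattopadhyay and Gurumukhani [5] recently obtained sublinear coalitions over arbitrary alphabets, and they report an improvement to $O(n/\log n)$ by Friedgut. These results cover more product spaces than ours, but they do not go below $n/\log n$ for fair bits.

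**PATCH vs. junta theorems.** Friedgut [10] approximates a function of total influence $K$ using $2^{O(K)}$ variables. This is an approximate Markov blanket, and our example, the tribes function of [3], shows that its size is optimal. Keller and Lifshitz [14] approximate rare events by DNFs when their boundary is close to the isoperimetric minimum. Theorem 3.1 allows a residual context, which is what permits the square root.

**PATCH vs. entropy methods.** Decomposing a measure into nearly product parts follows the work of Eldan [7] and Austin [2]. Minimizing an entropy functional and testing the minimizer by conditioning is the strategy of Gowers, Green, Manners and Tao [11]. Eldan and Gross [8] prove influence inequalities by revealing the input gradually. The gradient formula (5) is the one used in [12].

## 6 CONCLUSION

Every prediction on $n$ randomly masked features has a factual or a counterfactual explanation of density $O(1/\log^2 n)$, and some predictions admit nothing sparser. This closes the gap between the Kahn–Kalai–Linial and Ajtai–Linial bounds. It remains open whether the same density holds for whole nodes with arbitrarily large feature spaces, and how many model queries are needed to find such an explanation.

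## REFERENCES

[1] M. Ajtai and N. Linial. 1993. The influence of large coalitions. *Combinatorica* 13.

[2] T. Austin. 2020. Multi-variate correlation and mixtures of product measures. *Kybernetika* 56.

[3] M. Ben-Or and N. Linial. 1985. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*.

[4] J. Bourgain, J. Kahn, and G. Kalai. 2024. Influential coalitions for Boolean functions I: Constructions. *Theory of Computing* 20.

[5] E. Chattopadhyay and M. Gurumukhani. 2026. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401.

[6] E. Chattopadhyay and D. Zuckerman. 2019. Explicit two-source extractors and resilient functions. *Annals of Mathematics* 189.

[7] R. Eldan. 2018. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA* 28.

[8] R. Eldan and R. Gross. 2022. Concentration on the Boolean hypercube via pathwise stochastic analysis. *Inventiones Mathematicae* 230.

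[9] Y. Filmus, L. Hambardzumyan, H. Hatami, P. Hatami, and D. Zuckerman. 2019. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. In *ICALP*.

[10] E. Friedgut. 1998. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

[11] W. T. Gowers, B. Green, F. Manners, and T. Tao. 2025. On a conjecture of Marton. *Annals of Mathematics* 201.

[12] P. Ivanisvili, R. van Handel, and A. Volberg. 2020. Rademacher type and Enflo type coincide. *Annals of Mathematics* 192.

[13] J. Kahn, G. Kalai, and N. Linial. 1988. The influence of variables on Boolean functions. In *FOCS*.

[14] N. Keller and N. Lifshitz. 2018. Approximation of biased Boolean functions of small total influence by DNF's. *Bulletin of the LMS* 50.

[15] G. Lv, C. J. Zhang, and L. Chen. 2023. HENCE-X: Toward heterogeneity-agnostic multi-level explainability for deep graph networks. *PVLDB*.

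[16] R. Meka. 2017. Explicit resilient functions matching Ajtai–Linial. In *SODA*.

[17] R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

[18] M. N. Vu and M. T. Thai. 2020. PGM-Explainer: Probabilistic graphical model explanations for graph neural networks. In *NeurIPS*.

[19] Z. Ying, D. Bourgeois, J. You, M. Zitnik, and J. Leskovec. 2019. GNNExplainer: Generating explanations for graph neural networks. In *NeurIPS*.

[20] On the computational complexity of explaining graph neural networks. 2026. arXiv:2612.18457.

## 7 SUPPLEMENTARY MATERIALS

### 7.1 Definitions and Standard Facts

**Random revealing.** Fix a state. Let $R$ contain each element of $V$ independently with probability $r$, and put $b_q(r)=\sum_j\mathbb E_R\mathbb E_\pi|\beta_j^R|^q$. By Jensen's inequality, $\mathbb E_\pi|\beta_j^R|^q$ increases with $R$. Hence $0\le b_q(r)\le b_q(1)=B_q$. Differentiating gives Russo's formula
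$$b_q'(r)=\sum_j\sum_{k\ne j}\mathbb E_R\Big[\mathbb E_\pi|\beta_j^{R\cup k}|^q-\mathbb E_\pi|\beta_j^{R\setminus k}|^q\Big].\tag{2}$$

A sign with mean $\beta$ has relative entropy at most $\beta^2$ from a fair sign. Revealing the coordinates at independent uniform times and applying the chain rule gives
$$D\le\int_0^1b_2(r)\,dr\le B_2.\tag{3}$$

**Heat semigroup** [17]. Let $\partial_if(x)=(f(x)-f(x^i))/2$, $\Delta=\sum_i\partial_i$ and $T_s=e^{-s\Delta}$. The operator $\Delta$ multiplies a Fourier character of degree $d$ by $d$. Also $T_sf(x)=\mathbb E_zf(xz)$, where the signs $z_i$ are independent with mean $\rho=e^{-s}$. It follows that
$$\|\partial_iT_sf\|_1\le e^{-s}\|\partial_if\|_1,\qquad\|f-T_sf\|_1\le s\sum_i\|\partial_if\|_1,\qquad\sum_i\|\partial_iT_sf\|_2^2\le\frac{\|f\|_2^2}{s}.\tag{4}$$

Checking on characters gives
$$\partial_iT_sf(x)=\frac{\rho}{1-\rho^2}\,\mathbb E_z[f(xz)(z_i-\rho)].\tag{5}$$
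For $0\le f\le1$, Bessel's inequality applied to $f-1/2$ then yields
$$\Big(\sum_i(\partial_iT_sf(x))^2\Big)^{1/2}\le\frac{\rho}{2\sqrt{1-\rho^2}}.\tag{6}$$
The right side has integral $\pi/4<1$ over $s\in(0,\infty)$.

### 7.2 Proofs

**Proof of Lemma 3.2.** All expectations are under $\pi$. Put $\theta=e^{-6L}$ and $\omega=e^{-L}6^{-h}\le1$.

*(i) Freezing.* Condition on $X_j$ and add $j$ to $F$. On average, $B_2$ and $B_{3/2}$ lose exactly their $j$-th terms. The average of $D$ falls by the relative entropy of $X_j$, which is at most $(\mathbb EX_j)^2\le\mathbb E\beta_j^2$. So the average potential changes by at most $e^{-13L}-\mathbb E\beta_j^2$. Stability gives
$$\mathbb E\beta_j^2\le e^{-13L}\qquad(j\in V).\tag{7}$$

*(ii) Splitting.* Fix $j\in V$ and $R\subseteq V$, and let $\tau=(|\beta_j^R|-\theta)_+$. By (7) and Markov's inequality, $\pi(\tau>0)\le e^{-L}$.

Suppose $\mathbb E\tau^2>0$. For small $\eta>0$, let $W$ be a bit with $\Pr(W=1\mid X)=\eta\tau^2$. Split the state according to $W$, raising the counter $h$ by one when $W=1$. For $k\in V$ write $X_{-k}=X_{V\setminus k}$ and
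$$t_k=\mathbb E[\tau^2\mid X_{-k}],\qquad\delta_k=\mathrm{Cov}(X_k,\tau^2\mid X_{-k})/t_k,$$
with $\delta_k=0$ when $t_k=0$.

Given $X_{-k}$, the event $W=1$ has probability $\eta t_k$. The mean of $X_k$ is $\beta_k+\delta_k$ on that event and $\beta_k-\eta t_k\delta_k/(1-\eta t_k)$ on its complement. Up to $o(\eta)$, the averages in (1) therefore change as follows.

- $B_2$ increases by $\eta\sum_k\mathbb E[\tau^2\delta_k^2]$.
- $D$ increases by the mutual information of $X$ and $W$. This is at least $\eta L\,\mathbb E\tau^2$, because the law given $W=1$ is supported on a set of $\pi$-measure at most $e^{-L}$.
- The counter term increases by $\eta L\,\mathbb E\tau^2/2$.
- The last term increases by
$$\eta\omega\sum_k\mathbb E\Big[\tau^2\Big(\tfrac16|\beta_k+\delta_k|^{3/2}-|\beta_k|^{3/2}-\tfrac32\,\mathrm{sgn}(\beta_k)|\beta_k|^{1/2}\delta_k\Big)\Big].$$

We have $|\beta+\delta|^{3/2}\le\sqrt2(|\beta|^{3/2}+|\delta|^{3/2})$, and Young's inequality gives $\frac32|\beta|^{1/2}|\delta|\le\frac12|\beta|^{3/2}+|\delta|^{3/2}$. Dividing by $\eta$ and letting $\eta\to0$, stability implies
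$$\frac L2\,\mathbb E\tau^2\le\sum_k\mathbb E\Big[\tau^2\Big(2\delta_k^2+\tfrac54\omega|\delta_k|^{3/2}-\tfrac14\omega|\beta_k|^{3/2}\Big)\Big].\tag{8}$$
This also holds trivially when $\mathbb E\tau^2=0$.

*(iii) Bounding one summand.* If $k\notin R\setminus j$, then $\delta_k=0$ and the summand is nonpositive. Let $k\in R\setminus j$ and $Q=R\setminus\{j,k\}$. Define
$$y=\mathbb E[X_k\mid X_Q],\qquad\kappa=\mathrm{Cov}(X_j,X_k\mid X_Q),\qquad s=\max(|y|,|\kappa|),$$
$$\xi=\beta_j^{Q\cup k}-\beta_j^Q,\qquad\zeta=\beta_k^{Q\cup j}-y,$$
$$d_{jk}=\mathbb E\xi^2,\qquad e_{jk}=\mathbb E|y+\zeta|^{3/2}-\mathbb E|y|^{3/2}.$$
When $s=0$ we have $\kappa=\xi=\delta_k=0$, and terms containing $s^{-1/2}$ are read as zero.

Given $X_{-k}$, let $p_\pm$ be the probabilities of $X_k=\pm1$, and let $\tau_\pm$ be the corresponding values of $\tau$. Then $t_k\delta_k=2p_+p_-(\tau_+^2-\tau_-^2)$. By Cauchy–Schwarz, $p_+p_-(\tau_++\tau_-)^2\le t_k$. Moreover, $\tau$ is within $|\xi|$ of $\tau_0=(|\beta_j^Q|-\theta)_+$, which depends only on $X_Q$. Hence
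$$t_k\delta_k^2\le4\,\mathrm{Var}(\tau\mid X_{-k})\le4\,\mathbb E[\xi^2\mid X_{-k}].\tag{9}$$

Next, Taylor's formula gives
$$|y+\zeta|^{3/2}-|y|^{3/2}-\tfrac32\,\mathrm{sgn}(y)|y|^{1/2}\zeta\ \ge\ \tfrac38\,\zeta^2(|y|+|\zeta|)^{-1/2}.$$
Given $X_Q$, the variable $\zeta$ has mean zero. Since $X_j$ is a sign, $|\zeta|$ has conditional mean $|\kappa|$. Cauchy–Schwarz and Jensen's inequality give
$$\kappa^2\le(2s)^{1/2}\,\mathbb E\big[\zeta^2(|y|+|\zeta|)^{-1/2}\mid X_Q\big].$$
As $8\sqrt2/3<4$, we obtain
$$\mathbb E[\kappa^2s^{-1/2}]\le4e_{jk}.\tag{10}$$

If $|y|\le1/2$, then $\mathbb E[\xi^2\mid X_Q]=\kappa^2/(1-y^2)\le\frac43\kappa^2$. Otherwise $s^{-1/2}\le2$. So
$$\mathbb E[\xi^2s^{-1/2}]\le6e_{jk}+2d_{jk}.\tag{11}$$

Since $y=\mathbb E[\beta_k\mid X_Q]$, Jensen's inequality gives $\mathbb E[\tau_0^2|y|^{3/2}]\le\mathbb E[\tau_0^2|\beta_k|^{3/2}]$. We also have
$$\tau^2\le2\tau_0^2+2\xi^2,\qquad\tau_0^2\le2\tau^2+2\xi^2,\qquad s^{3/2}\le|y|^{3/2}+\kappa^2s^{-1/2}.$$
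Together with (10) and $\tau\le1$, these give
$$\mathbb E[\tau^2s^{3/2}]\le4\,\mathbb E[\tau^2|\beta_k|^{3/2}]+6d_{jk}+4e_{jk}.\tag{12}$$

Comparing $|\delta_k|$ with $s/9$ shows that $|\delta_k|^{3/2}\le s^{3/2}/27+3\delta_k^2s^{-1/2}$. By (9), (11) and (12),
$$\mathbb E[\tau^2|\delta_k|^{3/2}]\le\tfrac15\,\mathbb E[\tau^2|\beta_k|^{3/2}]+80(d_{jk}+e_{jk}).$$
Substitute this and (9) into (8). The terms in $|\beta_k|^{3/2}$ cancel, leaving
$$\frac L2\,\mathbb E\tau^2\le108\sum_{k\in R\setminus j}(d_{jk}+\omega e_{jk}).\tag{13}$$

*(iv) Integration.* The numbers $d_{jk}$ and $e_{jk}$ are nonnegative and depend only on $R\setminus\{j,k\}$, so we may extend the sum in (13) to all $k\ne j$. They are the summands of (2) for $q=2$ and, with $j$ and $k$ exchanged, for $q=3/2$.

For every real $\beta$ we have $\beta^2\le4(|\beta|-\theta)_+^2+\sqrt{2\theta}\,|\beta|^{3/2}$. Summing (13) over $j$ and averaging over $R$ therefore gives
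$$b_2(r)\le\frac{864}{L}\big(b_2'(r)+\omega b_{3/2}'(r)\big)+\sqrt{2\theta}\,B_{3/2}.$$
By (3),
$$D\le\frac{864}{L}\,(B_2+\omega B_{3/2})+\sqrt{2\theta}\,B_{3/2}.$$

Since $D\le B_2$, we have $\Psi\ge B_2+e^{-13L}|F|+Lh/2+\omega B_{3/2}$. So $\Psi\le L^2/4$ implies $h\le L/2$ and $|F|+1\le e^{14L}$. It also implies $B_{3/2}\le\Psi/\omega\le e^{2L}\Psi$. Thus $\sqrt{2\theta}\,B_{3/2}\le\sqrt2e^{-L}\Psi\le\Psi/L$, and $D\le865\,\Psi/L$. □

**Proof of Theorem 3.1.** By homogeneity we may assume that $v$ is the density of a law $\nu$.

An optimal mixture exists. Indeed, choose $h_0$ with $6^{h_0}\ge n$. Lowering any larger counter to $h_0$ does not increase $\Psi$. For fixed $F$ and $h$, the potential is continuous in $\pi$. So the pairs $(\pi,\Psi)$ with $h\le h_0$ form a compact set in finite dimension, and its convex hull is compact.

Comparing with the state $(\emptyset,0,\nu)$, the optimal average potential is at most
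$$\Psi_0=2B_2(v)+e^{-L}B_{3/2}(v).$$
Put all states with $\Psi>L^2/4$ into $v^{\rm bad}$. Their total weight is at most $4\Psi_0/L^2$.

For each remaining state, let $u$ be the density of $X_V$. The nonnegative function $u\log u-u+1$ has uniform mean $D$, and it is at least $(L-1)u$ where $u>e^L$. By Lemma 3.2,
$$\pi(u>e^L)\le D/(L-1)\le1730\,\Psi/L^2.$$
Put this part into $v^{\rm bad}$ as well. What remains is a patch with context $\sigma=u\,\mathbf 1[u\le e^L]$.

If $i\notin F$, this patch is the average of the two patches that also freeze $x_i=\pm1$ and use the corresponding restrictions of $\sigma$. Lemma 3.2 leaves room for this extra coordinate. □

**Proof of Lemma 3.3.** Let $f=\mathbf 1_Z$ and $g_i=\int_0^\infty\partial_iT_sf\,ds$. Then $\sum_ig_i=f-\mathbb Ef$, $g_i(x^i)=-g_i(x)$ and $\partial_kg_i=\partial_ig_k$. Parseval's identity, (4) and (6) give, respectively,
$$\sum_{i,k}\mathbb E(\partial_kg_i)^2=\mathrm{Var}f\le1,\qquad\sum_i\mathbb E|g_i|\le K,\qquad\sum_ig_i(x)^2\le1\ \text{ for all }x.\tag{14}$$

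*(i) Cutting into levels.* Let $\psi_0(z)=\sqrt z\cos(\frac\pi2\log_2z)$ on $[1/2,2]$, and let it vanish elsewhere. Put $\psi_\ell(z)=2^{-\ell/2}\psi_0(2^\ell z)$. For $z\le1$ we have $\sum_{\ell\ge0}\psi_\ell(z)^2=z_+$, with at most two nonzero terms. The function $\psi_\ell$ is $C2^{\ell/2}$-Lipschitz. Its square is $C$-Lipschitz and at most $2^{1-\ell}$.

Choose $m$ with $L^4\le2^m<2L^4$, and let $v_{i\ell}=\psi_\ell(g_i)^2$ for $0\le\ell\le m$. Every $v\ge0$ satisfies
$$B_2(v)\le\sum_k\mathbb E\Big(\sqrt{v(x)}-\sqrt{v(x^k)}\Big)^2,\qquad B_{3/2}(v)\le\sum_k\mathbb E|\partial_kv|.$$
At most four levels contribute on any edge of the cube. So (14) gives
$$\sum_{i,\ell}2^{-\ell}B_2(v_{i\ell})\le C.\tag{15}$$

Let $\chi_i=\mathbf 1[|g_i|>2^{-m-1}]$. It does not depend on $x_i$, and $\sum_i\chi_i\le4^{m+1}$ by (14). Each $v_{i\ell}$ vanishes where $\chi_i=0$. Hence
$$\sum_{i,\ell}B_{3/2}(v_{i\ell})\le C\sum_{i,k}\mathbb E[\chi_i|\partial_ig_k|]\le C\sum_{i,k}\mathbb E[\chi_i|g_k|]\le C4^mK.\tag{16}$$

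*(ii) Decomposing.* Apply Theorem 3.1 to each $v_{i\ell}$ with coordinate $i$. Let $G_i$ be the weighted sum of all the resulting patches for this $i$. Then $(g_i)_+=G_i+r_i$, where $r_i$ is the sum of the $v_{i\ell}^{\rm bad}$ and of the tail formed by the levels beyond $m$.

At each point at most three of these terms are nonzero. The square of the tail is at most $2^{-m}|g_i|$, and $(v_{i\ell}^{\rm bad})^2\le2^{1-\ell}v_{i\ell}^{\rm bad}$. By (14)–(16) and $K\le L^2$,
$$\sum_i\mathbb Er_i^2\le3\cdot2^{-m}K+\frac{C}{L^2}\big(1+e^{-L}4^mK\big)\le\frac{C}{L^2}.\tag{17}$$

*(iii) The family.* Let $s=(KL)^{-2/3}$. For each patch $o$ of $G_i$, add with the same weight the patch $o'$ obtained by flipping $a_i$. Then replace every patch by its translates $x\mapsto o(xz)$, splitting its weight according to the law of $z$ in $T_s$.

The total weight is at most $2\sum_i\mathbb E(g_i)_+\le K$. Before translation, the weighted sum of the patches at $x$ is
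$$\sum_i\big(G_i(x)+G_i(x^i)\big)\le\sum_i\chi_i(x)|g_i(x)|\le2^{m+1}\le4L^4.$$
Averaging over translations preserves this bound.

*(iv) The inequality.* Since $g_i(x)=(g_i)_+(x)-(g_i)_+(x^i)$,
$$\mathrm{Cov}(\varphi,f)=\langle\varphi,f-T_sf\rangle+2\sum_i\langle\partial_iT_s\varphi,r_i\rangle+2\sum_i\langle\varphi,T_s\partial_iG_i\rangle.$$
By (4) and (17), the first two terms together have absolute value at most $sK+C/(L\sqrt s)\le C(K/L^2)^{1/3}$.

The third term is the weighted sum of $\langle\varphi,o-o'\rangle$ over the translated pairs. The two patches of a pair have the same context $\sigma$, so
$$\langle\varphi,o-o'\rangle=\mathbb E\big[\sigma(x)(\varphi(x^o)-\varphi(x))\big]-\mathbb E\big[\sigma(x)(\varphi(x^{o'})-\varphi(x))\big].$$
The triangle inequality completes the proof. □

**Proof of Theorem 3.4.** Run the process of Section 3.3 for $M=\lfloor e^{7L}\rfloor$ steps from a uniform point $X_0$. Since $Ke^L+4L^4\le\Gamma/2$, it stays put with probability at least $1/2$ at each step.

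Planting $o$ moves $x$ to $x^o$ with probability $c_o\sigma_o(x)/\Gamma$. Erasing $o$ moves $x^o$ to $x$ with the same probability. So the transition matrix $P$ is symmetric, with eigenvalues in $[0,1]$. Moreover, the law of a run is unchanged if time is reversed and the two kinds of move are exchanged.

*(i) The process crosses.* Let $\varphi=P^M\mathbf 1_O$. Then
$$\frac1\Gamma\sum_oc_o\,\mathbb E\big[\sigma_o(x)(\varphi(x^o)-\varphi(x))^2\big]=\langle\varphi,\varphi-P\varphi\rangle\le\max_{0\le\lambda\le1}\lambda^{2M}(1-\lambda)\le\frac1{2M}.$$
By Cauchy–Schwarz and $\sum_oc_o\mathbb E\sigma_o\le\Gamma$, the sum in Lemma 3.3 is at most
$$\Gamma/\sqrt{2M}\le e^{-L/2}\le(K/L^2)^{1/3}.$$
As $\mathbb E\varphi=\mu(O)$, the lemma gives
$$\Pr(X_0\in Z,\ X_M\in O)\ge\mu(Z)\mu(O)-C(K/L^2)^{1/3}.\tag{18}$$

*(ii) One end is exposed.* Let $S_+$ and $S_-$ be the unions of the frozen sets of the planted and the erased patches, respectively. The points $X_0$ and $X_M$ agree outside $S_+\cup S_-$.

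Let $Y$ equal $X_M$ on $S_+$ and $X_0$ elsewhere. Then $Y$ agrees with $X_0$ outside $S_+$ and with $X_M$ outside $S_-$. If $X_0\in Z[S_+]$ and $X_M\in O[S_-]$, then $Y\in Z\cap O$, which is impossible. By time reversal, $(X_M,S_-)$ has the law of $(X_0,S_+)$. So the left side of (18) is at most
$$\Pr(X_0\in Z\setminus Z[S_+])+\Pr(X_0\in O\setminus O[S_+]).\tag{19}$$

*(iii) An independent list.* Implement each step with a fresh uniform number in $[0,1]$. Reserve disjoint fixed intervals of lengths $c_oe^L/\Gamma$. A number in the interval of $o$ *proposes* $o$, which is then planted with probability $\sigma_o(x)e^{-L}$. The rest of $[0,1]$ has enough room for the erasures.

Let $S$ be the union of the frozen sets of all proposals. Then $S$ is independent of $X_0$, contains $S_+$, and has size at most $Me^{14L}\le e^{21L}$. Hence (19) is at most $\mathbb E_S[\mathrm{loss}_S(Z)+\mathrm{loss}_S(O)]$, and some value of $S$ satisfies the theorem.

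The last assertion follows by taking $Z=\Phi^{-1}(0)$, $O=\Phi^{-1}(1)$ and $L=C\delta^{-3/2}\sqrt K$ with $C$ large enough. □

**Proof of Theorem 3.5.** It suffices to treat dyadic keeping probabilities $p_i\in[p,1-p]$. The general case follows by continuity, since there are finitely many choices of $\mathcal E$ and of its kind.

For a small absolute constant $c\le1/4$, put
$$L=\frac{\log n}{42},\qquad K=c\,\varepsilon^6L^2,\qquad\gamma=\frac{pK}{2n}.$$
We find an explanation of size at most $1/\gamma$. If $K<1$, the set $[n]$ will do. So assume $K\ge1$, which implies $L\ge2$.

Choose $\mathcal E$ to maximize $\mathrm{Inf}_{\mathcal E}(\Phi)-\gamma|\mathcal E|$. Comparing with the empty set gives $|\mathcal E|\le1/\gamma$. Let $Z=\Phi^{-1}(0)[\mathcal E]$ and $O=\Phi^{-1}(1)[\mathcal E]$. Comparing with $\mathcal E\cup S$ gives
$$\mathrm{loss}_S(Z)+\mathrm{loss}_S(O)\le\gamma|S|\qquad\text{for all }S.\tag{20}$$

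Suppose that $\mu(Z)>\varepsilon$ and $\mu(O)>\varepsilon$. Generate mask $i$ by comparing $p_i$ with a number formed from finitely many fair binary digits. Let $\tilde Z$ and $\tilde O$ be the preimages of $Z$ and $O$ in the uniform cube of digits.

Digit $\ell$ can affect mask $i$ only if the preceding digits match those of $p_i$, which has probability $2^{1-\ell}$. Independently, membership in $Z$ depends on mask $i$ with probability at most $\mathrm{loss}_{\{i\}}(Z)/p\le\gamma/p$. Thus $I(\tilde Z)\le2n\gamma/p=K$.

For $c$ small enough, Theorem 3.4 gives a set of at most $e^{21L}=\sqrt n$ digits whose combined loss for $\tilde Z$ and $\tilde O$ is at least $\varepsilon^2/2$. Let $S$ be the set of features that own these digits. Its combined loss for $Z$ and $O$ is at least as large. But (20) bounds that loss by
$$\gamma\sqrt n\le c\,\varepsilon^6L^2/\sqrt n<\varepsilon^2/2,$$
a contradiction.

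Hence $\mu(Z)\le\varepsilon$ or $\mu(O)\le\varepsilon$. In the first case $\mathcal E$ is $\varepsilon$-factual, and in the second it is $\varepsilon$-counterfactual. □
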